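# The Exact Advantage of the Entropy Regularized Optimal Transport Independence Criterion over Kernel Tests

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much the entropy regularized optimal transport independence criterion (ETIC) can gain over kernel tests. For data in unit balls of arbitrary dimension, the ETIC permutation test detects every alternative with ETIC at least $\Delta$ from order $1/\Delta$ samples, which is optimal. The best test based on the Hilbert–Schmidt independence criterion, over all continuous kernels, needs $\Delta^{-\kappa+o(1)}$ samples, where
$$\kappa=\max\Big\{1,\ \frac{\pi}{4\arctan(\pi\varepsilon/4)}\Big\}$$
and $\varepsilon$ is the regularization parameter. A polynomial gap therefore appears exactly when $\varepsilon<4/\pi$, and its exponent is unbounded as $\varepsilon\to0$. Dimension $O(\log(1/\Delta))$ suffices. Against a Gaussian kernel of fixed bandwidth, the gap is superpolynomial already for scalar variables. The proofs trace these gaps to the complex singularities of the Schrödinger potentials.

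## 1 Introduction

Many tests of independence compare the joint distribution of two random vectors with the product of its marginals. The Hilbert–Schmidt independence criterion (HSIC) does this with kernel mean embeddings (Gretton et al., 2005). Distance covariance (Székely et al., 2007) is a special case (Sejdinovic et al., 2013).

Liu, Pal and Harchaoui (2022) proposed to use the Sinkhorn divergence instead, and called the resulting criterion ETIC. They proved that the ETIC test is consistent. In their experiments it outperformed Gaussian HSIC in some settings and was outperformed in others.

Later theory has mostly brought out the resemblance between the two approaches. At fixed regularization, both statistics are of order $1/n$ under the null, and the Sinkhorn divergence is locally a squared kernel distance. This leaves a basic question unanswered. Does ETIC detect anything that HSIC, with a well-chosen kernel, cannot detect from a comparable number of samples?

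We show that it does, and we compute the exact exponent of the gap. If $\varepsilon>4/\pi$, one explicit kernel matches the guarantee of ETIC in every dimension. If $\varepsilon<4/\pi$, then for every kernel there is an alternative that ETIC detects from $n$ samples, while HSIC has essentially no power up to $n^{\kappa-o(1)}$ samples. For instance, $\kappa\approx2.1$ at $\varepsilon=0.5$ and $\kappa\approx10$ at $\varepsilon=0.1$.

**Outline.** Section 2 defines the tests and shows that ETIC is equivalent to an HSIC whose kernels depend on the marginals. Section 3 states the main results and sketches their proofs. Complete proofs are in the Appendix.

**Related Work.** Goldfeld et al. (2024) derived the null limit of the ETIC statistic. González-Sanz et al. (2022) obtained the null limit of the Sinkhorn divergence in explicit form, and Rigollet and Stromme (2025) proved dimension-free rates for entropic transport. The local quadratic structure was studied by Lavenant et al. (2024), used for coresets by Kokot and Luedtke (2025), and used for testing by Agarwal and Luedtke (2026). We know of no earlier result that separates a Sinkhorn test from all fixed kernel tests.

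Kernel tests with a tuned bandwidth are minimax optimal over smoothness classes in fixed dimension (Albert et al., 2022; Kim et al., 2022). Standard kernels lose power in high dimension (Zhu et al., 2020), and a given kernel test can be improved by spectral regularization (Hagrass et al., 2024). Unregularized Wasserstein spaces do not admit bi-Lipschitz embeddings in Hilbert space (Andoni et al., 2018). That obstruction is absent here, because the square root of the Sinkhorn divergence is equivalent to a Hilbertian metric (Proposition 1). The obstruction we find applies to embeddings that are linear in the measure.

Our proofs borrow several ideas. Bounding all kernels by averaging over a symmetric family is familiar from learning theory; see Kamath et al. (2020). Complex analysis was applied to related moment problems by Polyanskiy et al. (2017). Our upper bound combines Gelfand's proof of Wiener's lemma (Rudin, 1991), the real interpolation method (Bergh and Löfström, 1976), and Maurey's sampling argument (Pisier, 1981).

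## 2 ETIC and Kernel Independence Criteria

**Notation.** Let $\mathbb B_d$ be the closed unit ball of $\mathbb R^d$, and let $\mathcal P_d$ be the set of laws of pairs $(X,Y)$ in $\mathbb B_d\times\mathbb B_d$. Balls of radius $D$ reduce to this case on replacing $\varepsilon$ by $\varepsilon/D^2$. For $P\in\mathcal P_d$, write $Q=P_X\otimes P_Y$ and $\sigma_P=P-Q$. The empirical measure of $n$ i.i.d. pairs is $\hat P$. Tensors carry the Hilbert–Schmidt norm.

We fix $\varepsilon>0$, a level $\alpha$, and a target power $\beta$, with $0<\alpha<\beta<1$. We put $\theta=2/\varepsilon$. Positive constants $c,C$ may depend on $\varepsilon,\alpha,\beta$ and on exponents fixed in a statement. They do not depend on the dimension unless we say so. We write $A\asymp B$ when $cB\le A\le CB$.

**ETIC.** With $\Pi(\mu,\nu)$ the set of couplings, define
$$S_\varepsilon(\mu,\nu)=\inf_{\Gamma\in\Pi(\mu,\nu)}\Big[\int\|z-z'\|^2d\Gamma+\varepsilon\,\mathrm{KL}(\Gamma\|\mu\otimes\nu)\Big],$$
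and $\bar S_\varepsilon(\mu,\nu)=S_\varepsilon(\mu,\nu)-\frac12S_\varepsilon(\mu,\mu)-\frac12S_\varepsilon(\nu,\nu)$. The criterion of Liu et al. (2022) is $T(P)=\bar S_\varepsilon(P,Q)$, and their test statistic is $T(\hat P)$.

**Kernel Criteria.** By a *kernel* we mean a continuous positive semidefinite function on $\mathbb B_d\times\mathbb B_d$. For kernels $k,l$ with feature maps $\varphi,\psi$, HSIC is
$$H_{k,l}(P)=\Big\|\int\varphi(x)\otimes\psi(y)\,d\sigma_P\Big\|^2 .$$
We call $k$ *radial* if $\|\varphi(x)-\varphi(x')\|$ is a nondecreasing function of $\|x-x'\|$. This covers the Gaussian, Laplace and Matérn kernels at every bandwidth, as well as the kernel of distance covariance.

A special role is played by
$$k_*(x,x')=1-\sqrt{1-\langle x,x'\rangle}=\sum_{j\ge1}c_j\langle x,x'\rangle^j,\qquad c_j\asymp j^{-3/2}.$$
We write $H_*=H_{k_*,k_*}$. For data of unit norm, $H_*$ is a multiple of the squared distance covariance.

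**Permutation Tests.** For a permutation $\tau$, let $\hat P^\tau$ be the empirical measure of the pairs $(X_i,Y_{\tau(i)})$. The test based on a criterion $V$ rejects when
$$\frac1{n!}\,\#\{\tau:V(\hat P^\tau)\ge V(\hat P)\}\le\alpha .$$
The left side is a valid $p$-value, so the test has level $\alpha$. Taking $V=T$ gives the *ETIC test*, and taking $V=H_{k,l}$ gives the *HSIC test*.

**The Self-Transport Kernel.** Let $\Phi(z)=\bigoplus_{j\ge0}(\theta^j/j!)^{1/2}z^{\otimes j}$, so that $\langle\Phi(z),\Phi(z')\rangle=e^{\theta\langle z,z'\rangle}$. A compactly supported $\mu$ has a unique symmetric Schrödinger potential $f_\mu$ (Feydy et al., 2019). Equivalently, $\Lambda_\mu(z)=\exp\{(\|z\|^2-f_\mu(z))/\varepsilon\}$ is the unique positive continuous solution of
$$\Lambda_\mu(z)=\int\frac{e^{\theta\langle z,z'\rangle}}{\Lambda_\mu(z')}\,d\mu(z').\tag{1}$$
Moreover, $S_\varepsilon(\mu,\mu)=2\int(\|z\|^2-\varepsilon\log\Lambda_\mu)\,d\mu$. Define
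$$K_\mu(z,z')=\frac{e^{\theta\langle z,z'\rangle}}{\Lambda_\mu(z)\Lambda_\mu(z')},\qquad b_\mu=\int\frac{\Phi}{\Lambda_\mu}\,d\mu,$$
$$M(\nu|\mu)=\Big\|\int\frac{\Phi}{\Lambda_\mu}\,d(\nu-\mu)\Big\|^2,\qquad J(\nu|\mu)=\int\log\frac{\Lambda_\nu}{\Lambda_\mu}\,d\nu .$$

**Proposition 1.** *For probability measures $\mu,\nu$ on a centered Euclidean ball of radius $R$,*
$$\bar S_\varepsilon(\nu,\mu)\asymp M(\nu|\mu)\asymp J(\nu|\mu)\asymp\|b_\nu-b_\mu\|^2,$$
*with constants depending only on $\varepsilon$ and $R$.*

On a product space we use $\Phi(x)\otimes\Phi(y)$ as the feature map. Uniqueness in (1) gives $\Lambda_Q(x,y)=\Lambda_{P_X}(x)\Lambda_{P_Y}(y)$, and hence $b_Q=b_{P_X}\otimes b_{P_Y}$. Therefore
$$T(P)\asymp\Big\|\int\frac{\Phi(x)}{\Lambda_{P_X}(x)}\otimes\frac{\Phi(y)}{\Lambda_{P_Y}(y)}\,d\sigma_P\Big\|^2 .\tag{2}$$
The Gaussian kernel has the entire feature map $e^{-\theta\|x\|^2/2}\Phi(x)$. The features in (2) can have poles, at locations determined by the marginals. This difference is the source of both gaps in Section 3.

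**Avoiding the Product Measure.** The factorization of $\Lambda_Q$ also gives
$$I(P):=\varepsilon J(P|Q)=\tfrac12\big[S_\varepsilon(P_X,P_X)+S_\varepsilon(P_Y,P_Y)-S_\varepsilon(P,P)\big],$$
and $I(P)\asymp T(P)$ by Proposition 1. Computing $I(\hat P)$ involves only $n\times n$ Sinkhorn problems. Each iteration costs $O(n^2)$ operations, without random features.

**Connection to Previous Work.** Feydy et al. (2019) bounded $\bar S_\varepsilon$ below by the symmetrization of $J$. Lavenant et al. (2024) proved an infinitesimal form of Proposition 1 and showed that their geodesic distance is equivalent to $\|b_\nu-b_\mu\|$. We regard Proposition 1 as a global version of these facts. We prove it because we need constants that are independent of the dimension.

## 3 Main Results

We state the results and describe the main steps here. The details are in Appendices A–E.

**Sample Complexity of ETIC.** We first establish the benchmark.

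**Theorem 2.**

1. *For every $d$ and $P\in\mathcal P_d$, the ETIC test has power at least $\beta$ whenever $nT(P)\ge C$. So does the test based on $I$.*
2. *For every small $\Delta>0$, there is $P\in\mathcal P_1$ with $T(P)\ge\Delta$ against which every level $\alpha$ test of independence has power less than $\beta$ for all $n\le c/\Delta$.*

**Sample Complexity of Kernel Tests.** Let
$$\kappa=\kappa(\varepsilon)=\begin{cases}\dfrac{\pi}{4\arctan(\pi\varepsilon/4)}&\text{if }\varepsilon<4/\pi,\\[2mm]1&\text{if }\varepsilon\ge4/\pi.\end{cases}$$
Our main theorem identifies $\kappa$ as the exponent of the best kernel test.

**Theorem 3.**

1. *Let $\kappa'<\kappa$. There are $C,\Delta_0>0$ with the following property. For all $\Delta\le\Delta_0$, all $d\ge C\log(1/\Delta)$, and all kernels $k,l$ on $\mathbb B_d$, there is $P\in\mathcal P_d$ with $T(P)\ge\Delta$ against which the HSIC test has power less than $\beta$ for every $n\le\Delta^{-\kappa'}$. A single $P$ works for all radial kernels.*
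2. *Let $\kappa'>\kappa$. For every $d$ and $P\in\mathcal P_d$, the test based on $H_*$ has power at least $\beta$ whenever $nT(P)^{\kappa'}\ge C$. If $\varepsilon>4/\pi$, this also holds with $\kappa'=1$.*

Consider the number of samples needed to detect all of $\{P\in\mathcal P_d:T(P)\ge\Delta\}$, in the worst case over $d$. Call it $N_{\rm ETIC}(\Delta)$ for the ETIC test. Call it $N_{\rm ker}(\Delta)$ for the HSIC test with the best kernels for the given $d,\varepsilon,\Delta$. Theorems 2 and 3 give
$$N_{\rm ETIC}(\Delta)\asymp\Delta^{-1},\qquad N_{\rm ker}(\Delta)=\Delta^{-\kappa+o(1)}\qquad(\Delta\to0).$$

**Remark 1.** Part 1 compares the actual powers of two tests on one distribution. Since $\beta$ can be taken close to $\alpha$, the HSIC test is essentially powerless in the stated range. Since $\kappa\sim1/\varepsilon$ as $\varepsilon\to0$, no single polynomial bounds the gap for all $\varepsilon$. For radial kernels, choosing the bandwidth with full knowledge of $P$ does not help.

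**Remark 2.** The dimension must grow in part 1 when $\kappa'>1$. For fixed $d$, the features in (2) have uniformly bounded derivatives of each order, so a Sobolev kernel dominates ETIC up to a constant depending on $d$.

The upper bound comes from a dimension-free Hölder inequality. For a signed measure $\sigma$ on $\mathbb B_d\times\mathbb B_d$ and $s>1$, put
$$m_{ij}(\sigma)=\int x^{\otimes i}\otimes y^{\otimes j}\,d\sigma,\qquad\eta_s(\sigma)=\sup_{i,j\ge0}s^{-i-j}\|m_{ij}(\sigma)\| .$$

**Proposition 4.** *Let $\omega\in(0,1]$ satisfy $\tan(\pi\omega/4)<\pi\varepsilon/4$. There are $s>1$ and $C,C'$ such that, for all $d$ and $P\in\mathcal P_d$,*
$$T(P)\le C\,\eta_s(\sigma_P)^{2\omega}\le C'H_*(P)^\omega .$$

To prove it, we interpolate with parameter $\omega$ between bounded functions and power series. The result is a Banach algebra in which the spectrum of a linear form lies in a lens of half-height about $\tan(\pi\omega/4)$. The function $\Lambda_\mu$ is a positive mixture of exponentials. These have positive real part on the lens as long as its half-height is below $\pi/(2\theta)=\pi\varepsilon/4$. Gelfand's theorem then inverts $\Lambda_\mu$, uniformly in $\mu$ and $d$.

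The lower bound has two steps. Call a kernel *normalized* if the image of its feature map has diameter one. Call $P$ *$v$-nondegenerate* if there are unit vectors $u,u'$ with $\mathrm{Var}\langle\varphi(X),u\rangle\ge v$ and $\mathrm{Var}\langle\psi(Y),u'\rangle\ge v$.

**Proposition 5.** *Let $\varepsilon<4/\pi$ and $1\le\kappa'<\kappa$. There are $C,v>0$ such that, for every $\delta>0$, the following holds for all sufficiently small $\Delta$. If $d\ge C\log(1/\Delta)$ and $k,l$ are normalized, then some $v$-nondegenerate $P\in\mathcal P_d$ satisfies*
$$T(P)\ge\Delta,\qquad H_{k,l}(P)\le\delta\Delta^{\kappa'},\qquad\mathrm{TV}(P,Q)\le\delta .$$
*A single $P$ works for all normalized radial kernels.*

Each marginal puts most of its mass on two antipodal points. This creates a pole near $i\pi\varepsilon/4$ along the axis that joins them. The dependence oscillates at frequency $m$ in the variable $\operatorname{artanh}t$, where $t$ is the coordinate on that axis. ETIC picks up a residue of size about $e^{-m\arctan(\pi\varepsilon/4)}$. A fixed kernel sees at most about $e^{-m\pi/4}$ for a typical axis. The ratio of the two exponents is $\kappa$.

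A small population HSIC does not by itself imply low power, since the permutation threshold might be small too. The second step rules this out.

**Proposition 6.** *For every $v>0$ there is $\delta>0$ with the following property. If $k,l$ are normalized, $P$ is $v$-nondegenerate, $\mathrm{TV}(P,Q)\le\delta$, and $nH_{k,l}(P)\le\delta$, then the HSIC test has power less than $\beta$.*

**Gaussian Kernels.** Liu et al. (2022) compared ETIC with the criterion $H_\lambda$ built on the kernels $e^{-\|x-x'\|^2/\lambda}$. At a fixed bandwidth, the gap is superpolynomial for every $\varepsilon$ and in every dimension.

**Theorem 7.** *Fix $d\ge1$ and $\lambda>0$, and let the constants depend on them. Let $\Delta$ be sufficiently small.*

1. *There is $P\in\mathcal P_d$ with $T(P)\ge\Delta$ against which the test based on $H_\lambda$ has power less than $\beta$ for every $n\le\Delta^{-c\log\log(1/\Delta)}$.*
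2. *This test has power at least $\beta$ against every $P\in\mathcal P_d$ with $T(P)\ge\Delta$ once $n\ge\Delta^{-C\log\log(1/\Delta)}$.*
3. *If $\lambda\ge2\varepsilon$, then $H_\lambda\le CT$ on $\mathcal P_d$. Hence the ETIC test has power at least $\beta$ whenever $nH_\lambda(P)\ge C'$.*

Thus, for $\lambda\ge2\varepsilon$, ETIC detects the alternatives separated in Gaussian HSIC at the parametric rate, while the converse fails by more than any power.

**Conclusion.** We found the exact exponent of the worst-case advantage of ETIC over kernel tests, with a transition at $\varepsilon=4/\pi$. The same advantage is available at quadratic cost per iteration through the criterion $I$. Our results concern bounded data, the quadratic cost and fixed $\varepsilon$, and the constant in Proposition 4 is not explicit. They do not say that ETIC wins on every alternative. The lower bound also does not cover kernels learned from the data. Indeed, (2) shows that ETIC is equivalent to such a kernel criterion.

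## A Properties of ETIC

**Proof of Proposition 1.** By (1),
$$\Lambda_\mu(z)=\langle b_\mu,\Phi(z)\rangle,\qquad\|b_\mu\|=1,\qquad\int K_\mu(z,z')\,d\mu(z')=1\quad\text{for all }z.$$
On the ball, $e^{\theta\langle z,z'\rangle}\asymp1$. The identity $\|b_\mu\|=1$ therefore shows that the measure $\mu/\Lambda_\mu$ has mass $\asymp1$. Then (1) gives $\Lambda_\mu\asymp1$ and $K_\mu\asymp1$ on the ball. The same holds for $\nu$. We write $M=M(\nu|\mu)$ and $J=J(\nu|\mu)$, and prove a cycle of inequalities.

*Step 1. $M\le C\|b_\nu-b_\mu\|^2$.* We have
$$\int\frac{\Phi}{\Lambda_\mu}\,d(\nu-\mu)=b_\nu-b_\mu+\int\Phi\,\frac{\Lambda_\nu-\Lambda_\mu}{\Lambda_\mu\Lambda_\nu}\,d\nu,$$
and $|\Lambda_\nu-\Lambda_\mu|\le C\|b_\nu-b_\mu\|$ on the ball.

*Step 2. $\frac12\|b_\nu-b_\mu\|^2\le J\le\frac12M$.* Two applications of Jensen's inequality give
$$J\ge-\log\int\frac{\Lambda_\mu}{\Lambda_\nu}\,d\nu=-\log\langle b_\mu,b_\nu\rangle\ge\tfrac12\|b_\nu-b_\mu\|^2,$$
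$$J\le\log\Big\langle b_\nu,\int\frac{\Phi}{\Lambda_\mu}\,d\nu\Big\rangle\le\tfrac12\log\iint K_\mu\,d\nu\,d\nu=\tfrac12\log(1+M).$$

*Step 3. $\varepsilon J\le\bar S_\varepsilon(\nu,\mu)\le CM$.* The measure $\Gamma_0=K_\mu\cdot(\nu\otimes\mu)$ is a probability measure. Expanding $\log K_\mu$ gives
$$\bar S_\varepsilon(\nu,\mu)/\varepsilon=J+E,\qquad E:=\inf_{\Gamma\in\Pi(\nu,\mu)}\mathrm{KL}(\Gamma\|\Gamma_0)\ge0 .$$
It remains to show that $E\le CM$. Put $q(z')=\int K_\mu(z,z')\,d(\nu-\mu)(z)$. Then $\int q\,d\mu=0$ and $\sup|q|\le C\sqrt M$ on the ball.

Suppose that $\sup|q|\le\inf K_\mu$. Then $\Gamma=(K_\mu(z,z')-q(z'))\,d\nu(z)\,d\mu(z')$ belongs to $\Pi(\nu,\mu)$, and
$$E\le\chi^2(\Gamma\|\Gamma_0)=\iint\frac{q(z')^2}{K_\mu(z,z')}\,d\nu(z)\,d\mu(z')\le CM.$$
Otherwise $M\ge c$, and $E\le\mathrm{KL}(\nu\otimes\mu\|\Gamma_0)\le C\le C'M$. ∎

**Proof of Theorem 2.** *Part 1.* The vector $\Phi/\Lambda_P$ is bounded, so $\mathbb E M(\hat P|P)\le C/n$. Proposition 1 gives $\mathbb E\|b_{\hat P}-b_P\|^2\le C/n$, and likewise for each marginal. For $\hat Q=\hat P_X\otimes\hat P_Y$,
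$$\|b_{\hat Q}-b_Q\|\le\|b_{\hat P_X}-b_{P_X}\|+\|b_{\hat P_Y}-b_{P_Y}\|.$$
By Proposition 1, the triangle inequality and Markov's inequality, with probability at least $\beta$,
$$T(\hat P)^{1/2}\ge c\,T(P)^{1/2}-Cn^{-1/2}.\tag{3}$$

Permuting the sample leaves its marginals unchanged. By (2) and Lemma 8, the average of $T(\hat P^\tau)$ over $\tau$ is at most $C/n$ for every sample. The $p$-value is therefore at most $C/(nT(\hat P))$. On the event (3), this is at most $\alpha$ once $nT(P)$ is large enough. Since $I\asymp T$, the argument applies to $I$ as well.

*Part 2.* Let $Q$ be uniform on $\{-1,1\}^2$ and let $dP=(1+rxy)\,dQ$. The vectors $\Phi(1)$ and $\Phi(-1)$ are linearly independent, so (2) gives $T(P)\asymp r^2$. Choose $r^2=C\Delta$ with $T(P)\ge\Delta$. Since $\chi^2(P^{\otimes n}\|Q^{\otimes n})=(1+r^2)^n-1$, we have $\mathrm{TV}(P^{\otimes n},Q^{\otimes n})<\beta-\alpha$ for $n\le c/\Delta$. ∎

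## B Upper Bound for Kernel Tests

We use two facts about a commutative unital complex Banach algebra (Rudin, 1991, Chapters 10 and 11). Every character, that is, every nonzero multiplicative linear functional, has norm at most one. An element is invertible if no character vanishes on it.

**Proof of Proposition 4.** Choose $1<s<R$ such that
$$\theta R\tan(\pi\omega/4)<\pi/2 .\tag{4}$$

*Step 1. Two Banach algebras.* Consider functions on $\mathbb B_d\times\mathbb B_d$ of the form
$$g(x,y)=\sum_{i,j\ge0}\langle A_{ij},x^{\otimes i}\otimes y^{\otimes j}\rangle,\qquad|g|_s:=\sum_{i,j}s^{i+j}\|A_{ij}\|<\infty,$$
where the complex tensor $A_{ij}$ is symmetric within each of its two groups of indices. Symmetrization does not increase the Hilbert–Schmidt norm, so $|gg'|_s\le|g|_s|g'|_s$. Also,
$$\eta_s(\sigma)=\sup\Big\{\Big|\int g\,d\sigma\Big|:|g|_s\le1\Big\}.\tag{5}$$

To obtain uniform constants, we treat all distributions at once. A *family* $g=(g_P)$ assigns a function on $\mathbb B_d\times\mathbb B_d$ to every $d$ and every $P\in\mathcal P_d$. Put
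$$\|g\|_\infty=\sup_P\sup_{x,y}|g_P(x,y)|,\qquad\|g\|_{\mathcal A}=\sup_P|g_P|_s,\qquad N(g)=\|g\|_\infty^{1-\omega}\|g\|_{\mathcal A}^{\omega}.$$
The families with $\|g\|_{\mathcal A}<\infty$ form a Banach algebra $\mathcal A$ under pointwise operations. On $\mathcal A$ we have $\|g\|_\infty\le N(g)\le\|g\|_{\mathcal A}$ and $N(gg')\le N(g)N(g')$.

Let $\mathcal B$ consist of the families $f=\sum_rg^{(r)}$ with $g^{(r)}\in\mathcal A$ and $\sum_rN(g^{(r)})<\infty$. Such series converge uniformly. Let $\|f\|_{\mathcal B}$ be the infimum of $\sum_rN(g^{(r)})$ over all representations of $f$.

This is a norm, because it dominates $\|f\|_\infty$. Multiplying two representations shows that it is submultiplicative. Concatenating representations shows that absolutely convergent series converge in $\mathcal B$. Thus $\mathcal B$ is a commutative unital Banach algebra, and it contains $\mathcal A$ continuously.

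The measure $\sigma_P$ has total variation norm at most $2$. By (5), every $g\in\mathcal A$ satisfies
$$\Big|\int g_P\,d\sigma_P\Big|\le\min\{2\|g\|_\infty,\ \eta_s(\sigma_P)\|g\|_{\mathcal A}\}\le2\eta_s(\sigma_P)^\omega N(g).$$
Summing over a representation gives
$$\Big|\int f_P\,d\sigma_P\Big|\le2\eta_s(\sigma_P)^\omega\|f\|_{\mathcal B}\qquad(f\in\mathcal B).\tag{6}$$

*Step 2. Characters of linear forms.* Let $\chi$ be a character of $\mathcal B$. Let $\ell$ be any family of the form $\ell_P(x,y)=\langle x,v_P\rangle$ with $v_P\in\mathbb B_d$. Then $\|\ell\|_{\mathcal A}\le s$, so $z=\chi(\ell)$ satisfies $|z|\le s$.

For real $t$, define $G_t(\zeta)=\exp\{it\operatorname{artanh}(\zeta/R)\}$ on $|\zeta|<R$. The function $\operatorname{artanh}$ maps the unit disc onto the strip $|\mathrm{Im}|<\pi/4$, so $|G_t|\le e^{\pi|t|/4}$. By Cauchy's estimates, the Taylor series of $G_t(\ell)$ converges in $\mathcal A$, and
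$$\|G_t(\ell)\|_{\mathcal A}\le\frac{e^{\pi|t|/4}}{1-s/R}.$$
Since $\ell$ is real, $\|G_t(\ell)\|_\infty=1$. Hence
$$|G_t(z)|=|\chi(G_t(\ell))|\le N(G_t(\ell))\le Ce^{\omega\pi|t|/4}.$$
Letting $t\to\pm\infty$ gives $|\mathrm{Im}\operatorname{artanh}(z/R)|\le\omega\pi/4$.

For real $a$ and $|b|\le\pi/4$,
$$|\mathrm{Im}\tanh(a+ib)|=\frac{|\sin2b|}{\cosh2a+\cos2b}\le\tan|b| .$$
It follows that $|\mathrm{Im}\,z|\le R\tan(\pi\omega/4)$. By (4),
$$\mathrm{Re}\,\chi(e^{\theta\ell})=\mathrm{Re}\,e^{\theta z}\ge e^{-\theta s}\cos\big(\theta R\tan(\pi\omega/4)\big)=:c_0>0 .\tag{7}$$

*Step 3. Inverting the potentials.* Let $w_P$ be the probability measure proportional to $P_X/\Lambda_{P_X}$, and put $L_P(x)=\int e^{\theta\langle x,v\rangle}dw_P(v)$. Then $L\in\mathcal A$. If $V_1,\dots,V_m$ are i.i.d. from $w_P$, then
$$\mathbb E\Big|L_P-\frac1m\sum_{r=1}^me^{\theta\langle\cdot,V_r\rangle}\Big|_s=\sum_{j\ge0}\frac{(s\theta)^j}{j!}\,\mathbb E\Big\|\mathbb EV_1^{\otimes j}-\frac1m\sum_{r=1}^mV_r^{\otimes j}\Big\|\le\frac{e^{s\theta}}{\sqrt m}.$$
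For each $P$, pick a realization that satisfies this bound. We obtain families $\ell^{(1)},\dots,\ell^{(m)}$ as in Step 2 with
$$\Big\|L-\frac1m\sum_{r=1}^me^{\theta\ell^{(r)}}\Big\|_{\mathcal A}\le\frac{e^{s\theta}}{\sqrt m}.$$
Applying (7) and letting $m\to\infty$ gives $\mathrm{Re}\,\chi(L)\ge c_0$ for every character $\chi$. Hence $1/L\in\mathcal B$.

By (1), $\Lambda_{P_X}$ is $L_P$ times a constant that is $\asymp1$ uniformly in $P$. Thus the family $(1/\Lambda_{P_X})$ belongs to $\mathcal B$. By symmetry, so does $(1/\Lambda_{P_Y})$.

*Step 4. Conclusion.* Let $F_P$ be a unit vector in the direction of the integral in (2), chosen arbitrarily if that integral vanishes. By the Cauchy–Schwarz inequality, the function $\langle F_P,\Phi(x)\otimes\Phi(y)\rangle$ has norm $|\cdot|_s$ at most $e^{s^2\theta}$. Step 3 shows that the family
$$f_P(x,y)=\frac{\langle F_P,\Phi(x)\otimes\Phi(y)\rangle}{\Lambda_{P_X}(x)\Lambda_{P_Y}(y)}$$
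belongs to $\mathcal B$. Its norm is a single number, independent of $P$ and $d$. Now (2) and (6) give $T(P)\le C\eta_s(\sigma_P)^{2\omega}$.

Finally, $m_{ij}(\sigma_P)=0$ if $i=0$ or $j=0$, and $H_*(P)=\sum_{i,j\ge1}c_ic_j\|m_{ij}(\sigma_P)\|^2$. Since $c_j\ge cs^{-2j}$, we get $\eta_s(\sigma_P)^2\le CH_*(P)$. ∎

**Proof of Theorem 3, part 2.** The features of $k_*$ have norm at most one. The empirical cross-covariance is thus within $Cn^{-1/2}$ of the true one in expected norm, and (3) holds with $H_*$ in place of $T$. By Lemma 8, the $p$-value is at most $C/(nH_*(\hat P))$. The power is therefore at least $\beta$ when $nH_*(P)\ge C$.

In each case of the statement, $\omega=1/\kappa'$ satisfies the hypothesis of Proposition 4. Hence $H_*(P)\ge cT(P)^{\kappa'}$. ∎

## C Lower Bound for Kernel Tests

### C.1 Construction of the Alternative

We recall two facts about the unit sphere of $\mathbb R^p$, $p\ge3$. Let $U$ be the first coordinate of a uniform point on the unit sphere of $\mathbb R^{p-1}$.

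First, the standard bound on spherical caps gives $\mathbb P(|U|>u)\le2e^{-(p-1)u^2/2}$.

Second, the average of a spherical harmonic $f$ of degree $j$ over $\{x:\langle x,\xi\rangle=t\}$ equals $\mathsf G_j(t)f(\xi)$, where
$$\mathsf G_j(t)=\mathbb E\big(t+iU\sqrt{1-t^2}\big)^j .\tag{8}$$
This is the Funk–Hecke formula combined with Laplace's integral for the normalized Gegenbauer polynomials (Atkinson and Han, 2012, Chapter 2).

**Proof of Proposition 5.** *Step 1. Parameters.* Let $\rho=\pi/(2\theta)=\pi\varepsilon/4<1$. Since $\kappa'\arctan\rho<\pi/4$, we can choose $y_1\in(\rho,\min\{1,3\rho\})$, $r\in(0,\pi/4)$ and $\gamma\in(0,1/2)$ such that
$$r_-:=\arctan y_1\quad\text{and}\quad r_+:=r-\gamma r^2\qquad\text{satisfy}\qquad r_-\le\kappa'r_-<r_+ .$$
The function $y\mapsto y-\gamma y^2$ is increasing on $[0,\pi/4]$. Also $\cos(\theta y_1)<0$, so we can choose $a\in(0,1)$ with
$$\cos(\theta y_1)+3ae^{3\theta}<0 .\tag{9}$$
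Constants below may depend on these parameters. They do not depend on $d$, on the kernels, or on the integer $m$ introduced in Step 2.

*Step 2. The marginal and its perturbation.* Choose $u_1,u_2\in\mathbb B_d$ with $\|\varphi(u_1)-\varphi(u_2)\|=1$. Let $\mathbb S$ be the unit sphere of a subspace of dimension $p=d-2$ orthogonal to $u_1$ and $u_2$.

For $\xi\in\mathbb S$, let $\varsigma_\xi$ be the law of $t\xi+\sqrt{1-t^2}\,\xi'$, where $t$ is uniform on $[-1,1]$ and $\xi'$ is independent and uniform on $\mathbb S\cap\xi^\perp$. Define
$$w=\tfrac12(\delta_\xi+\delta_{-\xi})+a(\varsigma_\xi+\delta_{u_1}+\delta_{u_2}),\qquad L(x)=\int e^{\theta\langle x,v\rangle}dw(v),\qquad\mu=\frac{L\,w}{\int L\,dw}.$$
For an integer $m\ge1$, define $g$ on $(-1,1)$ and a signed measure $h_\xi$ by
$$g(\tanh\zeta)=e^{-\gamma m\zeta^2}\sin(m\zeta),\qquad dh_\xi(x)=g(\langle x,\xi\rangle)\,d\varsigma_\xi(x).$$
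Since $g$ is odd, $h_\xi$ has total mass zero. Its total variation norm is at most $Cm^{-1/2}$. Since $d\mu/dw\asymp1$, we also have $|dh_\xi/d\mu|\le C$ and $\mu(\{u_1\}),\mu(\{u_2\})\ge c$.

*Step 3. What ETIC sees.* For $x\in\mathbb S$ we have $L(x)=\mathcal L(\langle x,\xi\rangle)$, where
$$\mathcal L(z)=\cosh(\theta z)+2a+a\,\mathbb E\Big[e^{\theta zt}\cosh\big(\theta U\sqrt{1-z^2}\sqrt{1-t^2}\big)\Big]$$
and $t$ is uniform on $[-1,1]$ and independent of $U$. The function $\mathcal L$ is entire and even, with real Taylor coefficients. It satisfies
$$|\mathcal L(z)-\cosh(\theta z)|\le3ae^{\theta(1+2|z|)}.$$
In particular, $\mathcal L$ is real on the imaginary axis. We have $\mathcal L(0)>0$, and $\mathcal L(iy_1)<0$ by (9). Hence $\mathcal L(iy_0)=0$ for some $y_0\in(0,y_1)$. Put $r_0=\arctan y_0<r_-$.

The substitution $t=\tanh\zeta$ gives
$$\int\frac{dh_\xi(x)}{\langle x,\xi\rangle-iy_0}=\frac1{4i}\int_{\mathbb R}e^{-\gamma m\zeta^2}\big(e^{im\zeta}-e^{-im\zeta}\big)\frac{\operatorname{sech}^2\zeta}{\tanh\zeta-iy_0}\,d\zeta .$$
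In the strip $|\mathrm{Im}\,\zeta|\le\pi/4$, the last fraction has a single pole, at $ir_0$, with residue one. On the boundary lines $|\tanh\zeta|=1$, so its denominator has modulus at least $1-y_1$ there.

Shift the term with $e^{im\zeta}$ to the upper boundary line and the other term to the lower one. Since $\pi/4-\gamma\pi^2/16\ge r_+$, we obtain
$$\int\frac{dh_\xi(x)}{\langle x,\xi\rangle-iy_0}=\frac\pi2e^{-m(r_0-\gamma r_0^2)}+O(e^{-mr_+}).$$
By Lemma 9, for all large $m$ and every $\xi$,
$$\Big\|\int\frac{\Phi}{\Lambda_\mu}\,dh_\xi\Big\|\ge ce^{-mr_-}.\tag{10}$$

*Step 4. What the kernel sees.* Consider the operator that maps a function $f$ on $\mathbb S$ to $\xi\mapsto\int f\,dh_\xi$. By (8), it multiplies harmonics of degree $j$ by
$$\lambda_j=\frac12\,\mathbb E\int_{\mathbb R}e^{-\gamma m\zeta^2}\sin(m\zeta)\,q_U(\zeta)^j\operatorname{sech}^2\zeta\,d\zeta,\qquad q_u(\zeta)=\frac{\sinh\zeta+iu}{\cosh\zeta}.$$
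For $\zeta=x+iy$,
$$|\sinh\zeta+iu|^2-|\cosh\zeta|^2=u^2+2u\cosh x\sin y-\cos2y .$$
Thus $|q_u|\le1$ on the real line whenever $|u|\le1$. Put $A=\gamma^{-1/2}$. Since $r<\pi/4$, there is $u_0>0$ such that $|q_u|\le1$ on the rectangle $|x|\le A$, $|y|\le r$ whenever $|u|\le u_0$.

Suppose $|U|\le u_0$, and split the sine into two exponentials. For the term with $e^{im\zeta}$, replace the segment $[-A,A]$ by the other three sides of the rectangle $[-A,A]\times[0,r]$. We have
$$|e^{-\gamma m\zeta^2+im\zeta}|=e^{-m(\gamma x^2+y-\gamma y^2)}.$$
This is at most $e^{-mr_+}$ on the top side. It is at most $e^{-m}$ on the vertical sides and on the real tails. The other term is treated in the same way in the lower half-plane.

When $|U|>u_0$, we bound the integral directly on the real line. Altogether,
$$\sup_j|\lambda_j|\le Ce^{-mr_+}+2e^{-(p-1)u_0^2/2}\le C'e^{-mr_+},$$
provided that $d\ge3+2m/u_0^2$.

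Apply this $L^2$ operator bound to each coordinate of $\varphi-\varphi(u_1)$, a map of norm at most one, and sum over the coordinates. The average of $\|\int\varphi\,dh_\xi\|^2$ over $\xi\in\mathbb S$ is then at most $Ce^{-2mr_+}$. We fix $\xi$ with
$$\Big\|\int\varphi\,dh_\xi\Big\|\le Ce^{-mr_+}.\tag{11}$$

*Step 5. The joint law.* Write $h=h_\xi$, and construct $\mu',h'$ in the same way from $l$. For a small constant $c_1>0$,
$$P=\mu\otimes\mu'+c_1\,h\otimes h'$$
is a probability measure with marginals $\mu$ and $\mu'$. The atoms at $u_1,u_2$ give
$$\mathrm{Var}\langle\varphi(X),\varphi(u_1)-\varphi(u_2)\rangle\ge\mu(\{u_1\})\mu(\{u_2\})\ge v$$
for a constant $v>0$, and likewise for $Y$. By (2), (10) and (11),
$$T(P)\ge c_2e^{-4mr_-},\qquad H_{k,l}(P)\le Ce^{-4mr_+},\qquad\mathrm{TV}(P,Q)\le C/m .$$

Let $m$ be the largest integer with $c_2e^{-4mr_-}\ge\Delta$. Then $m\asymp\log(1/\Delta)$, so the condition on $d$ in Step 4 holds when $d\ge C\log(1/\Delta)$. Moreover,
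$$H_{k,l}(P)\le C\Delta^{r_+/r_-}=o(\Delta^{\kappa'}).$$

If $k$ is radial, any antipodal pair of unit vectors serves as $u_1,u_2$. In addition,
$$\Big\|\int\varphi\,dh_\xi\Big\|^2=-\frac12\iint\|\varphi(x)-\varphi(x')\|^2\,dh_\xi(x)\,dh_\xi(x')$$
does not depend on $\xi$, so (11) holds for every $\xi$. The construction can then be made independently of the kernels. ∎

### C.2 Power of the Permutation Test

**Proof of Proposition 6.** Take any sequence of dimensions, kernels, laws and sample sizes that satisfy the hypotheses with $\delta\to0$. It suffices to show that the limit superior of the power is at most $\alpha$. The power is at most $\alpha+n\delta$, so by passing to subsequences we may assume that $n\to\infty$. Center $\varphi$ and $\psi$ under the marginals. Then $\|\varphi\|,\|\psi\|\le1$.

*Step 1. Coupling with a null sample.* Independently for each $i$, couple $(X_i,Y_i)\sim P$ with $(X_i^\circ,Y_i^\circ)\sim Q$ so that they differ with probability at most $\delta$. With bars denoting sample means, put
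$$V(\tau)=n^{-1/2}\sum_i(\varphi(X_i)-\bar\varphi)\otimes(\psi(Y_{\tau(i)})-\bar\psi).$$
Then $nH_{k,l}(\hat P^\tau)=\|V(\tau)\|^2$. Define $V^\circ(\tau)$ in the same way from the null sample.

Let $D_i=\varphi(X_i)\otimes\psi(Y_i)-\varphi(X_i^\circ)\otimes\psi(Y_i^\circ)$. Then
$$\mathbb E\Big\|n^{-1/2}\sum_iD_i\Big\|^2\le\mathbb E\|D_1\|^2+n\|\mathbb ED_1\|^2\le4\delta+nH_{k,l}(P)\le5\delta .$$
Also $\mathbb E\sqrt n\,\|\bar\varphi\otimes\bar\psi\|\le n^{-1/2}$ for each of the two samples. Hence $\|V(\mathrm{id})-V^\circ(\mathrm{id})\|\to0$ in probability.

Now let $\tau$ be uniform and independent of the data. Replacing one tensor factor at a time and applying Lemma 8 gives $\mathbb E\|V(\tau)-V^\circ(\tau)\|^2\le8\delta$. The same lemma gives $\mathbb E\|V^\circ(\tau)\|^2\le2$.

*Step 2. Near ties are rare.* We claim that
$$\lim_{t\to0}\ \limsup\ \mathbb P\big(\big|\|V^\circ(\tau)\|-\|V^\circ(\mathrm{id})\|\big|\le t\big)=0 .\tag{12}$$
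By exchangeability under $Q$, we may replace $\mathrm{id}$ by a second independent uniform permutation $\tau'$. Put $R=\|V^\circ(\tau')\|$.

Generate $\tau$ from a uniform permutation $\tau_0$ by swapping its values at $2i-1$ and $2i$ with probability $1/2$, independently over $i$. Given the data, $\tau_0$ and $\tau'$, we have
$$V^\circ(\tau)=W_0+n^{-1/2}\sum_{i\le n/2}s_iW_i .$$
Here $W_0$ is fixed, the $s_i$ are independent uniform signs, and
$$W_i=\tfrac12\big(\varphi(X^\circ_{2i-1})-\varphi(X^\circ_{2i})\big)\otimes\big(\psi(Y^\circ_{\tau_0(2i-1)})-\psi(Y^\circ_{\tau_0(2i)})\big).$$

Unconditionally, the $W_i$ with $i\ge1$ are i.i.d., have norm at most $1/2$, and satisfy $\mathbb E\langle W_i,u\otimes u'\rangle^2\ge v^2$. For fixed $A\ge1$, Chebyshev's inequality shows that the event
$$R\le A,\qquad\frac1n\sum_{i\le n/2}\langle W_i,u\otimes u'\rangle^2\ge\frac{v^2}3$$
has probability at least $1-2A^{-2}-o(1)$. We work conditionally, on this event.

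Let $t\le1$ and $t_1=(2A+1)t$. Choose a smooth function $\vartheta$ with $1_{[-1,1]}\le\vartheta\le1_{[-2,2]}$, and put
$$f(w)=\vartheta\big((\|w\|^2-R^2)/t_1\big).$$
This function dominates the indicator of $\{|\|w\|-R|\le t\}$. Its third derivative is bounded in terms of $A$ and $t$ only. Replace the signs by standard Gaussians one at a time, as in Lindeberg's method. By Taylor's formula, this changes the conditional expectation of $f(V^\circ(\tau))$ by at most $C_{A,t}n^{-1/2}$.

The resulting Gaussian vector has a covariance eigenvalue $\lambda\ge v^2/3$. Its squared norm is $(b+\sqrt\lambda Z)^2$ plus an independent variable, where $b$ is a constant and $Z$ is standard normal. It therefore falls in a given interval of length $4t_1$ with probability at most $C\sqrt{t_1}/v$.

The limit superior in (12) is thus at most $2A^{-2}+C\sqrt{(2A+1)t}/v$. Letting $t\to0$ and then $A\to\infty$ proves (12).

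*Step 3. Comparing the $p$-values.* Let $\hat p$ and $\hat p^\circ$ be the $p$-values of the two samples. For every $t>0$,
$$\begin{aligned}\mathbb E|\hat p-\hat p^\circ|\le{}&\mathbb P\big(\big|\|V^\circ(\tau)\|-\|V^\circ(\mathrm{id})\|\big|\le2t\big)\\&+\mathbb P(\|V(\tau)-V^\circ(\tau)\|>t)+\mathbb P(\|V(\mathrm{id})-V^\circ(\mathrm{id})\|>t).\end{aligned}$$
Steps 1 and 2 give $\mathbb E|\hat p-\hat p^\circ|\to0$. Since $\hat p^\circ$ is a valid $p$-value, $\mathbb P(\hat p\le\alpha)\le\alpha+t+o(1)$ for every $t>0$. ∎

**Proof of Theorem 3, part 1.** If $\varepsilon\ge4/\pi$, then $\kappa'<1$, and the claim follows from part 2 of Theorem 2.

Let $\varepsilon<4/\pi$. We may assume that $\kappa'\ge1$. If one feature map is constant, the test never rejects. Otherwise we rescale both kernels so that they are normalized, which does not change the test. Take $v$ from Proposition 5 and the corresponding $\delta$ from Proposition 6. The law given by Proposition 5 satisfies $nH_{k,l}(P)\le\delta$ for all $n\le\Delta^{-\kappa'}$, so Proposition 6 applies. ∎

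## D Gaussian Kernels

**Proof of Theorem 7.** *Part 1.* It suffices to work on the first coordinate axis. Let $w$ be the arcsine law on $[-1,1]$, and define $L$ and $\mu$ as in Lemma 9. Then $L(x)$ is the modified Bessel function $I_0(\theta x)$, which vanishes at some $iy_0$ with $y_0>0$.

Let $dh=\cos(m\arccos x)\,dw$. The Chebyshev expansion of the Cauchy kernel gives
$$\Big|\int\frac{dh(x)}{x-iy_0}\Big|=\frac{\big(\sqrt{1+y_0^2}-y_0\big)^m}{\sqrt{1+y_0^2}}.$$
For large $m$, the measure $P=\mu\otimes\mu+m^{-1}h\otimes h$ is a probability measure with $\mathrm{TV}(P,Q)\le1/m$. By (2) and Lemma 9, $T(P)\ge e^{-C_1m}$.

The measure $h$ annihilates polynomials of degree less than $m$, so its Fourier transform satisfies $|\hat h(t)|\le|t|^m/m!$. With $Z\sim\mathcal N(0,2/\lambda)$,
$$\Big\|\int\varphi\,dh\Big\|^2=\mathbb E|\hat h(Z)|^2\le\frac{(4/\lambda)^m}{m!}.$$
Hence $m^mH_\lambda(P)\to0$. The kernel and the marginals are fixed, so after normalization $P$ is $v$-nondegenerate for a fixed $v>0$. By Proposition 6, the power is less than $\beta$ for all $n\le m^m$ once $m$ is large. Take $m=\lfloor\log(1/\Delta)/C_1\rfloor$.

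*Part 2.* Fix $\omega$ and $s$ as in Proposition 4. Write $H=H_\lambda(P)$ and $\sigma'=e^{-(\|x\|^2+\|y\|^2)/\lambda}\sigma_P$. The function $e^{(\|x\|^2+\|y\|^2)/\lambda}$ has norm $|\cdot|_s$ at most $e^{2s^2\sqrt d/\lambda}$. By (5), $\eta_s(\sigma_P)\le C\eta_s(\sigma')$. Moreover,
$$H=\sum_{i,j\ge0}\frac{(2/\lambda)^{i+j}}{i!\,j!}\|m_{ij}(\sigma')\|^2 .$$
In particular, $H=0$ implies $T(P)=0$.

Suppose that $H>0$ is small, and put $m=\lfloor\log(1/H)/(4\log\log(1/H))\rfloor$. For $i+j\le m$,
$$\|m_{ij}(\sigma')\|\le(Cm)^{m/2}H^{1/2}\le H^{1/4}.$$
All other moments have norm at most $2$. Hence $\eta_s(\sigma')\le H^{1/4}+2s^{-m}$, and Proposition 4 gives
$$\log\frac1{T(P)}\ge c\,\frac{\log(1/H)}{\log\log(1/H)}.$$
For small $\Delta$, the condition $T(P)\ge\Delta$ thus implies $H\ge\Delta^{C\log\log(1/\Delta)}$. As at the end of Appendix B, the test has power at least $\beta$ once $nH\ge C$.

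*Part 3.* Let $p$ be the density of $\mathcal N(0,\theta^{-1}\mathrm{Id})$ on $\mathbb R^{2d}$. The functions $p(\cdot-z)/p$ in $L^2(p)$ have inner products $e^{\theta\langle z,z'\rangle}$, so we may use them as $\Phi(z)$. Then $\langle f,\Phi(z)\rangle=(p*f)(z)$.

For $f\in L^2(du)$ and $v\in\mathbb B_d\times\mathbb B_d$, completing the square gives
$$e^{\theta\langle z,v\rangle}(p*f)(z)=(p*f_v)(z),\qquad f_v(u+v):=f(u)\,e^{\theta\langle u,v\rangle+\theta\|v\|^2/2},$$
and $\|f_v\|_{L^2(p)}\le C\|f\|_{L^2(du)}$. Integrate over $v$ against $Q/\Lambda_Q$. This yields $\Lambda_Q\cdot(p*f)=\langle F,\Phi\rangle$ with $\|F\|\le C\|f\|_{L^2(du)}$.

By duality and Proposition 1,
$$\|p*\sigma_P\|^2_{L^2(du)}\le CM(P|Q)\le C'T(P).$$
Up to constant factors, the left side equals $\int|\hat\sigma_P(t)|^2e^{-\varepsilon\|t\|^2/2}dt$, and $H_\lambda(P)$ equals $\int|\hat\sigma_P(t)|^2e^{-\lambda\|t\|^2/4}dt$. Hence $H_\lambda\le CT$ when $\lambda\ge2\varepsilon$. The claim about power follows from Theorem 2. ∎

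## E Technical Lemmas

**Lemma 8.** *Let $n\ge2$, and let $a_i,b_i$ be vectors in Hilbert spaces with $\sum_ia_i=0$ and $\sum_ib_i=0$. Put $A=\frac1n\sum_i\|a_i\|^2$ and $B=\frac1n\sum_i\|b_i\|^2$. For a uniform permutation $\tau$,*
$$\mathbb E\Big\|\frac1n\sum_ia_i\otimes b_{\tau(i)}\Big\|^2=\frac{AB}{n-1}.$$

*Proof.* Expand the square. The diagonal terms contribute $AB/n$. For $i\ne j$ we have $\mathbb E\langle b_{\tau(i)},b_{\tau(j)}\rangle=-B/(n-1)$, while $\sum_{i\ne j}\langle a_i,a_j\rangle=-nA$. The remaining terms therefore contribute $AB/(n(n-1))$. ∎

**Lemma 9.** *Let $w$ be a positive measure on $\mathbb B_d$ with mass in $[1,4]$. Put*
$$L(x)=\int e^{\theta\langle x,v\rangle}dw(v),\qquad Z=\int L\,dw,\qquad\mu=Lw/Z .$$
*Let $h$ be a finite signed measure on $\mathbb B_d$ and let $\xi$ be a unit vector. Suppose that $L(x)=\mathcal L(\langle x,\xi\rangle)$ on the support of $h$, where $\mathcal L$ is entire, $|\mathcal L(z)|\le Ae^{2\theta|z|}$, and $\mathcal L(z_0)=0$ for a nonreal $z_0$ with $|z_0|\le A$. Then*
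$$\Big|\int\frac{dh(x)}{\langle x,\xi\rangle-z_0}\Big|\le C\Big\|\int\frac{\Phi}{\Lambda_\mu}\,dh\Big\|,$$
*where $C$ depends only on $\varepsilon$ and $A$.*

*Proof.* The function $L/\sqrt Z$ solves (1), so it equals $\Lambda_\mu$. Also $Z\asymp1$.

The function $F(z)=\mathcal L(z)/(z-z_0)=\sum_jF_jz^j$ is entire. By the maximum principle near $z_0$, it satisfies $|F(z)|\le Ce^{2\theta|z|}$. Cauchy's estimates give $|F_j|\le C(2e\theta/j)^j$ for $j\ge1$. Hence the complex vector
$$\tilde F=\bigoplus_{j\ge0}F_j\,(j!/\theta^j)^{1/2}\,\xi^{\otimes j}$$
has norm at most $C$. Its bilinear pairing with $\Phi(x)$ equals $F(\langle x,\xi\rangle)$. On the support of $h$ we therefore have
$$\frac1{\langle x,\xi\rangle-z_0}=\frac{\langle\tilde F,\Phi(x)\rangle}{\sqrt Z\,\Lambda_\mu(x)}.$$
Integrating against $h$ and applying the Cauchy–Schwarz inequality completes the proof. ∎
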